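# The Price of Robustness in Federated Personalised Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients who estimate their own means gain a great deal by learning from each other how those means are distributed. We determine how much of this gain is lost when a fraction $\varepsilon$ of the clients is corrupted. The data come from an arbitrary $k$-component Gaussian location mixture in $\mathbb R^d$, with no assumption on separation, weights or diameter. Let $D=\min\{d,\log\frac{k}{1-\varepsilon}\}$. For all $e^{-D}\le\varepsilon<1$, the minimax excess error over an oracle that knows the mixture is
$$\Theta\Big(\min\Big\{D,\ \log\tfrac1{1-\varepsilon}\,\sqrt{D\log\tfrac e\varepsilon}\Big\}\Big),$$
and polynomially many clients suffice to attain it. In the limit of many clients, the same law holds with $D=d$ for arbitrary populations of means. For such populations in fixed dimension, the rate as $\varepsilon\to0$ is $\varepsilon\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}$.

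## I. Introduction

In personalised federated estimation, a client uses the data of other clients to learn the population, and then uses the population as a prior for its own parameter [2], [3]. Corrupted clients can distort that prior. When honest clients already differ from one another, a forged subpopulation may look exactly like a real one, however much data the server has.

Managoli, Prabhakaran and Diggavi [1] gave a clean formulation of this problem. Each honest client holds one Gaussian sample that it knows to be genuine, and performance is the error of the *average* honest client. For scalar mixtures with equal weights and widely separated means, they showed that this error is essentially linear in the corruption ratio. They left open higher dimensions, finitely many clients and general distributions.

We address these three questions together, keeping the Gaussian noise and allowing any population of means. Once components overlap, even an oracle that knows the population makes errors, so we measure the excess over that oracle.

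The scalar picture is a poor guide. In [1], about an $\varepsilon$ fraction of the clients fall back on their own sample, which in $\mathbb R^d$ can cost $\varepsilon d$. Robust estimation of a single mean, on the other hand, has a dimension-free error. The true dependence is $\sqrt d$. The reason is that forgery leaves a client short of only about $\log\frac1{1-\varepsilon}$ nats of relevant information, and one nat is worth at most $O(\sqrt d)$ in squared error.

**Contributions** (see Sections III–V).

- We prove a lower bound for every corruption level, including a corrupted majority. The attacks use random codebooks near their decoding threshold.
- We give an algorithm that pools populations consistent with the data. It matches the lower bound up to an absolute constant whenever $\varepsilon\ge e^{-D}$.
- We find the sharp rate in fixed dimension as $\varepsilon\to0$. This covers the scalar problem with no restriction on the population.

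*Related work:* Apart from [1], the closest result is that of Jung and Gao [5]. They bound the excess error under Huber contamination [4] by $\varepsilon^{2-o(1)}$, plus a sampling term, for populations in a fixed cube. Their constants depend on the cube and on $d$. Our bounds are uniform in both, and the uniform rate is different. Their route, through the Hellinger distance, goes back to [6] and has been sharpened under support or tail conditions in [7]; see also [8]. Verified samples and corrupted majorities were studied in [9], and mixtures with overwhelmed components in [10], where the aim is to recover parameters. Allouah et al. [11] analyse interpolation between a local and a robust global estimate.

Several tools are borrowed. Lemma 1 is the standard indistinguishability argument (e.g. [12]), and our plausibility test follows Yatracos [13]. Lemma 5 is a relative of the I-MMSE relation [14] and splits the noise as in [15]. The quantity $\log S$ below is maximal leakage [16]. The attacks draw on channel dispersion [17], Gallager's tilting [18] and Nazarov's random polytope [19]. The iterated logarithm reflects the logarithmic factor in polynomial inequalities for the weight $e^{-|x|}$ [20].

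## II. Problem Statement

There are $n$ clients. Each is independently corrupted with probability $\varepsilon\in(0,1)$. Write $\alpha=1-\varepsilon$, and let $U$ be the set of honest clients. Independently for each $i\in U$,
$$\theta_i\sim G,\qquad X_i=\theta_i+Z_i,\qquad Z_i\sim\mathcal N(0,I_d),$$
where the population $G$ is unknown. As in [1], the adversary knows $G$, does not see the honest samples, and chooses the reports of the corrupted clients. The server sees all reports and broadcasts a message. Client $i$ forms an estimate $\hat\theta_i$ from this message and $X_i$. The parameters $\varepsilon$ and $k$ are known.

Let $\varphi$ be the standard normal density and $f_G=G*\varphi$. The oracle uses the posterior mean $m_G(x)=x+\nabla\log f_G(x)$, whose mean squared error we denote by $\operatorname{mmse}(G)$. A fixed rule $\delta$ exceeds this error by
$$\operatorname{Reg}(\delta,G)=\int f_G\,|\delta-m_G|^2 .$$
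The *regret* of a procedure is
$$\frac1{\alpha n}\,\mathbb E\sum_{i\in U}|\hat\theta_i-\theta_i|^2-\operatorname{mmse}(G).$$

For $k\ge2$, let $\mathcal G_k$ be the set of all probability measures on $\mathbb R^d$ with at most $k$ atoms. Define
$$K(n)=\inf_{\text{procedure}}\ \sup_{G\in\mathcal G_k}\ \sup_{\text{adversary}}\text{regret},\qquad K_\infty=\inf\ \sup_{G}\ \limsup_{n\to\infty}\ \sup_{\text{adversary}}\text{regret}.$$
In $K_\infty$, the infimum is over sequences of procedures and $G$ ranges over *all* probability measures on $\mathbb R^d$. Throughout,
$$\ell=\log(1/\alpha),\qquad L=\log(e/\varepsilon),\qquad D=\min\{d,\log(k/\alpha)\},$$
and $c,C$ are positive absolute constants that may change from line to line.

## III. Results

**Theorem 1 (Lower Bound).** For all $n,d,k$ and $\varepsilon$,
$$K(n)\ge c\min\big\{D,\ \ell\sqrt{D\min(L,D)}\big\}.$$
The same bound holds for $K_\infty$ with $d$ in place of $D$.

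**Theorem 2 (Upper Bound).** If $n\ge(kd/(\alpha\varepsilon))^C$, then
$$K(n)\le C\min\big\{D,\ \ell\sqrt{L\max(L,D)}\big\}.$$
The same bound holds for $K_\infty$ with $d$ in place of $D$.

When $\varepsilon\ge e^{-D}$, both bounds are of order $\min\{D,\ell\sqrt{DL}\}$. The next theorem treats the opposite regime.

**Theorem 3 (Fixed Dimension).** There is an absolute $\varepsilon_0>0$ such that for all $\varepsilon\le\varepsilon_0$,
$$c\,\varepsilon\sqrt{L\log L}\ \le\ K_\infty\ \le\ C\,d\,\varepsilon\sqrt{L\log L}.$$

The main cases are as follows.

| Population | Corruption | Order of the minimax regret |
|---|---|---|
| arbitrary | $e^{-d}\le\varepsilon\le\frac12$ | $\varepsilon\sqrt{d\log(1/\varepsilon)}$ |
| arbitrary | $\alpha\le\frac12$ | $\min\{d,\ \sqrt d\,\log(1/\alpha)\}$ |
| $k$ atoms, $d\ge\log k$ | $\frac1k\le\varepsilon\le\frac12$ | $\varepsilon\sqrt{\log k\,\log(1/\varepsilon)}$ |
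| arbitrary, $d$ fixed | $\varepsilon\to0$ | $\varepsilon\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}$ |

A client working alone has minimax error $d$. The second row therefore locates the breakdown point of personalisation: *the oracle's error per coordinate can be approached for every population if and only if the honest fraction is $e^{-o(\sqrt d)}$.* The third row is the situation emphasised in [1], where the corrupted clients outnumber a typical component. There the regret does not depend on the dimension.

## IV. Lower Bound

Both bounds go through one quantity. Take $G_1,\dots,G_N\in\mathcal G_k$, with densities $f_j$ and posterior means $m_j$. Let $\bar G$ be their average, with density $\bar f$ and posterior mean $\bar m$. Define the *envelope* and the *gap* of the family by
$$S=\int\max_jf_j,\qquad \operatorname{gap}=\frac1N\sum_j\int f_j|m_j-\bar m|^2=\operatorname{mmse}(\bar G)-\frac1N\sum_j\operatorname{mmse}(G_j).$$
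Let $\Gamma_k(s)$ be the supremum of the gap over all finite families with $S\le s$.

**Lemma 1.** $K(n)\ge\Gamma_k(1/\alpha)$ for all $n$, and $K_\infty\ge\sup_k\Gamma_k(1/\alpha)$.

*Proof.* If $S\le1/\alpha$, the density $f^*=\max_jf_j/S$ dominates every $\alpha f_j$. Draw $J$ uniformly, set $G=G_J$, and let the adversary sample from $(f^*-\alpha f_J)/\varepsilon$. Given that client $i$ is honest, the other reports are i.i.d. from $f^*$ and independent of $(J,\theta_i,X_i)$. The client's error, averaged over $J$, is thus at least $\operatorname{mmse}(\bar G)$. So some $G_j$ has regret at least the gap. For $K_\infty$, note that one index $j$ does so for infinitely many $n$. ∎

Theorem 1 and the lower bound in Theorem 3 now follow from the next lemma, proved in Appendix A.

**Lemma 2.**

(a) $\Gamma_k(1/\alpha)\ge c\min\{D,\ell\sqrt{D\min(L,D)}\}$.

(b) For $\varepsilon\le\varepsilon_0$, we have $\sup_k\Gamma_k(1/\alpha)\ge c\,\varepsilon\sqrt{L\log L}$.

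We use three attacks. A corrupted minority hides whether a light, diffuse population lies underneath a heavy codebook. A corrupted majority adds codewords until a decodable codebook can no longer be decoded. In one dimension, the adversary hides a perturbation concentrated where two groups of clients meet.

## V. Algorithm and Analysis

The server does not try to decide which population is real. It keeps a list of populations that could have produced the honest part of the data, and the clients use the average of the list as their prior. While some plausible population is served badly by this prior, the server adds it to the list.

The algorithm takes a number $B\ge\Gamma_k(\alpha^{-2})$. Set
$$R^2=12d^2/\varepsilon,\qquad N=\lceil8R^2/(\alpha^2\varepsilon)\rceil,\qquad\eta=\varepsilon/(2N).$$
Let $\mathcal H$ be the members of $\mathcal G_k$ with rational atoms and weights, in a fixed enumeration. Any $H_1,\dots,H_N\in\mathcal H$ partition $\mathbb R^d$ into $N$ *cells*, according to the first $j$ that maximises $f_{H_j}(x)$. Given the empirical distribution $\hat P$ of the reports, call $H\in\mathcal H$ *plausible* if
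$$\alpha\int_Af_H\le\hat P(A)+2\eta\quad\text{for every cell $A$ of every such partition.}$$

> **Algorithm 1 (Server).** Start with an empty list. Let $\delta$ be the rule of Algorithm 2 for the current list. While some plausible $H$ has $\operatorname{Reg}(\delta,H)>2B+2\varepsilon$, append the first such $H$ and update $\delta$. Return the list.

> **Algorithm 2 (Client with sample $x$).** If the list is empty, return $x$. Otherwise compute the posterior mean at $x$ under the average of the list. Return its projection onto the ball of radius $R$ about $x$.

The server splits the clients into two halves and runs Algorithm 1 on each. A client uses the list computed from the other half. The lemmas below are proved in Appendix B.

**Lemma 3.** On any input, Algorithm 1 appends fewer than $N$ populations.

**Lemma 4.** If $n\ge(kd/(\alpha\varepsilon))^C$, the regret is at most $2B+4\varepsilon$ for every $G\in\mathcal G_k$. If $B\ge\sup_k\Gamma_k(\alpha^{-2})$ and $k\to\infty$ slowly with $n$, the same bound holds in the limit for every $G$.

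For such $n$, we therefore have
$$\Gamma_k(\alpha^{-1})\le K(n)\le2\Gamma_k(\alpha^{-2})+4\varepsilon,$$
and it remains to bound the gap of a family. Let $J$ be uniform, $\theta\sim G_J$, $X=\theta+Z$ and $Y=X+Z'$, where $Z,Z'$ are independent standard normal vectors. Let $\iota=\log\big(f_J(X)/\bar f(X)\big)$.

**Lemma 5.** For every measurable $\tau:\mathbb R^d\to\mathbb R^d$ of at most linear growth,
$$\operatorname{gap}=\mathbb E[\iota W],\qquad W=\langle\theta-\tau(Y),\,Z-Z'\rangle .$$

This identity is the source of the square root. The vector $Z-Z'$ is independent of $(\theta,Y)$, so $W$ has the size of the estimation error $|\theta-\tau(Y)|$ rather than of its square.

**Lemma 6.**

(a) $\mathbb E e^{|\iota|}\le1+2(S-1)$.

(b) There is a $\tau$ as in Lemma 5 with $\mathbb E\exp(|\theta-\tau(Y)|^2/48)\le\exp\big(\tfrac13\min\{d,\log(kS)\}\big)$.

*Proof of Theorem 2.* Let $S\le\alpha^{-2}$, so that $\min\{d,\log(kS)\}\le2D$. Take $\tau$ from Lemma 6(b). Since $\tau(Y)$ is a randomised function of $X$, Jensen's inequality gives
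$$\operatorname{gap}\le\operatorname{mmse}(\bar G)\le\mathbb E|\theta-\tau(Y)|^2\le32D.$$
Given $(\theta,Y)$, the variable $W$ is centred normal with variance $2|\theta-\tau(Y)|^2$. Hence $\|W\|_q\le C\sqrt{q(D+q)}$ for $q\ge2$.

If $\varepsilon\ge\frac12$, Lemma 6(a) gives $\|\iota\|_2\le C\ell$. By Lemma 5 and Cauchy–Schwarz, $\operatorname{gap}\le C\ell\sqrt D$.

If $\varepsilon\le\frac12$, then $S-1\le8\varepsilon$. Take $q=2L$ and $q'=q/(q-1)\in(1,2]$. Then
$$\mathbb E|\iota|^{q'}\le\mathbb E(|\iota|+\iota^2)\le2\,\mathbb E(e^{|\iota|}-1)\le32\varepsilon.$$
By Hölder's inequality,
$$\operatorname{gap}\le C\varepsilon^{1-1/q}\sqrt{L(D+L)}\le C\ell\sqrt{L\max(L,D)}.$$

Now apply Lemma 4, where the term $4\varepsilon$ is absorbed in the constant. Replacing $D$ by $d$ gives a bound valid for all $k$, and hence the bound on $K_\infty$. ∎

The upper bound in Theorem 3 follows from Lemma 4 and the next lemma, with $\mu=4\sqrt L$.

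**Lemma 7.** For every family and every $\mu\ge3$,
$$\operatorname{gap}\le Cd\,\mu\sqrt{\log\mu}\,\big(S-1+e^{-\mu^2/16}\big).$$

## VI. Discussion

It matters that the adversary of [1] can forge data but cannot choose which data to erase. An adversary that picked its victims after seeing their samples could remove a remote component of weight $\varepsilon/2$ from the training data. New clients from that component would then have minimax error $d$. The regret would be of order $\varepsilon d$ already for $k=2$.

Our results concern statistical limits. Algorithm 1 uses polynomially many clients and a short list, but its search is not computationally efficient. For $\varepsilon<e^{-D}$, Theorems 1 and 2 differ by a factor of order $L/D$. Theorem 3 closes this gap only for fixed $d$ and unrestricted populations. We also leave open adaptation to unknown $\varepsilon$ and $k$, and unknown noise variances.

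## Appendix A. Lower Bound Proof

### A.1 Preliminaries

Appending zero coordinates to all atoms changes neither $S$ nor the gap. We may therefore work in any dimension up to $d$.

*Pairs.* Let $\nu_1,\nu_2$ be nonzero positive measures, each with mass at most 1 and at most $k-1$ atoms. Put $f_j=\nu_j*\varphi$, and suppose $\|f_1-f_2\|_1\le\varepsilon$. Then
$$\Gamma_k(1/\alpha)\ge T:=\frac12\int\frac{f_1f_2}{f_1+f_2}\Big|\nabla\log\frac{f_1}{f_2}\Big|^2.\tag{1}$$
Indeed, for probability measures $T$ is the gap. Complete both measures to probability measures with an atom at a common point. The $L^1$ distance at most doubles, so $S\le1+\varepsilon\le1/\alpha$. Send the point to infinity and apply Fatou's lemma.

For measures of arbitrary support with $\|f_1-f_2\|_1\le\varepsilon/2$, weak approximation by finitely supported measures and Fatou's lemma give $\sup_k\Gamma_k(1/\alpha)\ge T$.

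Point masses of weight $\varepsilon/2$ at $1$ and $-1$ give $T=c\varepsilon$. This proves Lemma 2(a) when $D$ is bounded by an absolute constant. For the rest of part (a), assume that $D$ is large and work in dimension $p=\lfloor D/4\rfloor$.

*A tilted law.* Let $\beta\in[\frac12,1]$, $\lambda=1-\beta$ and $\gamma=\mathcal N(0,I_p)$. Let $q$ be the density of $\mathcal N(0,(1+\beta)I_p)$, and set $\xi(\theta,x)=\varphi(x-\theta)/q(x)$. Completing the square shows that, for every $x$,
$$\int\xi^\beta\,d\gamma=(1+\beta)^{-\lambda p/2}=:\zeta .$$
Define the probability measure $Q(d\theta,dx)=\zeta^{-1}\xi^\beta\,\gamma(d\theta)\,q(x)\,dx$. Under $Q$, we have $x\sim q$ and $\theta\mid x\sim\mathcal N\big(\frac{\beta x}{1+\beta},\frac{I_p}{1+\beta}\big)$. Thus $\log\xi$ is a sum of $p$ i.i.d. terms of bounded variance, with mean
$$u_0=\frac p2\Big(\log(1+\beta)-\frac\lambda{1+\beta}\Big)\in[0.03p,\,0.35p].$$
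In particular,
$$\zeta e^{\lambda u_0}=\exp\Big(-\frac{\lambda^2p}{2(1+\beta)}\Big).\tag{2}$$
Given $x$, the variable $(1+\beta)|x-\theta|^2$ is the sum of a $\chi^2_{p-1}$ variable and an independent one. So the conditional density of $\log\xi$ is at most $C/\sqrt p$.

Let $\theta^\perp$ be the component of $\theta$ orthogonal to $x$. By Chebyshev's inequality, for a suitable absolute $C_0$ the set
$$\mathcal T=\{|\log\xi-u_0|\le C_0\sqrt p,\ \ |x|^2\le4p,\ \ |\theta^\perp|^2\ge p/4\}$$
has $Q(\mathcal T)\ge0.9$. On $\mathcal T$ we have $0\le\log\xi\le p$.

*Random signs.* Fix $x\neq0$ and let the $\theta_i$ be i.i.d. from $\gamma$. Suppose that a weight $w\ge0$, scalars $a_i$ and a vector $v$ are functions of the numbers $\xi(\theta_i,x)$ and of independent randomness. Then
$$\mathbb E\Big[w\,\big|v+\sum_ia_i\theta_i\big|^2\Big]\ge\sum_i\mathbb E\big[w\,a_i^2\,|\theta_i^\perp|^2\big].\tag{3}$$
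To see this, replace each $\theta_i^\perp$ by $\pm\theta_i^\perp$ with independent signs. This preserves the joint law and every $\xi(\theta_i,x)$. Averaging over the signs removes the cross terms.

### A.2 Lemma 2(a) for $\varepsilon\le1/2$

Let $\lambda\in[p^{-1/2},\frac12]$, to be fixed below. By pigeonhole, there is an integer $u\in[0,p]$ with $u\ge u_0-C_0\sqrt p-1$ such that
$$\mathcal T_u=\mathcal T\cap\{u\le\log\xi<u+1\}\quad\text{has}\quad Q(\mathcal T_u)\ge c/\sqrt p.$$
Set
$$M=\lceil\lambda\sqrt p\,e^{\beta u}/\zeta\rceil\le e^{2p},\qquad\omega=e^u/M .$$
The number being rounded is at least 1. By (2) and $\lambda\sqrt p\ge1$,
$$\omega\ge\frac{\zeta e^{\lambda u}}{2\lambda\sqrt p}\ge e^{-C_1\lambda^2p}$$
for an absolute $C_1\ge1$. Now fix $\lambda$ and a weight $\varepsilon'$ by
$$\lambda^2p=\max\{1,\ \min(L,p)/(4C_1)\},\qquad\varepsilon'=e^{-C_1}\varepsilon/2 .$$
Then $\varepsilon'\le\omega/2$.

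Let $G_0$ be uniform on $M$ independent draws $\theta_i$ from $\gamma$. Independently, let $G'$ be uniform on $M'=\lceil8e^{2p}\rceil$ independent draws from $\mathcal N(0,\beta I_p)$. Take
$$\nu_2=(\varepsilon'/\omega)\,G_0,\qquad\nu_1=\nu_2+\varepsilon'G'.$$
These satisfy the conditions of (1), because $k\ge e^{4p}/2$.

Fix $x$ and put $y_i=e^{-u}\xi(\theta_i,x)$ and $h=\varepsilon'f_{G'}$. Then $f_2=\varepsilon'q\sum_iy_i$ and $f_1=f_2+h$. Also $m_{G_0}=\sum_i\pi_i\theta_i$ with $\pi_i=y_i/\sum_{i'}y_{i'}$, and
$$T=\frac12\int w\,|m_{G_0}-m_{G'}|^2,\qquad w=f_2\cdot\frac h{f_2+h}\cdot\frac h{2f_2+h}.$$

We need two estimates at this fixed $x$. First, the density bound shows that for each integer $j$, the expected number of $i$ with $\log y_i\in[j,j+1)$ is at most
$$M\zeta e^{-\beta(u+j)}\,C/\sqrt p\le C\lambda e^{-\beta j}.$$
Therefore
$$\mathbb E\sum_i\min(y_i,y_i^{1/4})\le C\lambda\Big(\sum_{j<0}e^{\lambda j}+\sum_{j\ge0}e^{-j/4}\Big)\le C.$$
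By Markov's inequality, $\sum_iy_i\le C_2$ with probability at least $\frac12$, for an absolute $C_2$.

Second, $f_{G'}(x)$ has mean $q(x)$. If $|x|^2\le4p$, its variance is at most $\varphi(0)q(x)/M'\le e^{2p}q(x)^2/M'$. So $h(x)\ge\varepsilon'q(x)/2$ with probability at least $\frac12$.

Apply (3), and restrict its $i$-th term to the three independent events
$$(\theta_i,x)\in\mathcal T_u,\qquad\sum_{i'\ne i}y_{i'}\le C_2,\qquad h(x)\ge\varepsilon'q(x)/2 .$$
On their intersection, $w\ge c\varepsilon'q$, $\pi_i\ge c$ and $|\theta_i^\perp|^2\ge p/4$. Hence
$$\mathbb ET\ge c\varepsilon'pM\,(\gamma\otimes q)(\mathcal T_u)\ge c\varepsilon'pM\zeta e^{-\beta(u+1)}Q(\mathcal T_u)\ge c\varepsilon'p\lambda\ge c\varepsilon\sqrt{p\min(L,p)}.$$
Some realisation attains this value. Since $\ell\le2\varepsilon$, the claim follows from (1). ∎

### A.3 Lemma 2(a) for $\varepsilon>1/2$

Here $L\le2$, so we need a gap of order $\min\{D,\ell\sqrt D\}$. If $\ell$ is bounded by an absolute constant, this follows from $\Gamma_k(1/\alpha)\ge\Gamma_k(2)$ and the case $\varepsilon=\frac12$. So let $\ell$ be large.

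Take $\beta=1$, so that $Q$ is the law of $(\theta,\theta+Z)$ with $\theta\sim\gamma$. Put
$$F_x(t)=Q(\xi\le t\mid x)=\int\xi\,\mathbf 1\{\xi\le t\}\,d\gamma.$$
Under $Q$ the variable $F_x(\xi)$ is uniform on $[0,1]$, so $\mathcal T\cap\{F_x(\xi)\ge\frac12\}$ has probability at least $0.4$. By pigeonhole, there is a multiple $u\in[0,p]$ of $\ell/2$ such that
$$\mathcal T'=\mathcal T\cap\{F_x(\xi)\ge\tfrac12,\ u\le\log\xi<u+\ell/2\}\quad\text{has}\quad Q(\mathcal T')\ge c\min(1,\ell/\sqrt p).$$

Let $M=\lceil e^u/12\rceil$. We check that $M\le k$. If $u=0$, then $M=1$. Otherwise $\ell/2\le u\le p\le(\log k+\ell)/4$, which forces $\ell\le\log k$ and $u\le\frac12\log k$.

Let $N=\lfloor1/\alpha\rfloor$, and let each of $G_1,\dots,G_N$ be uniform on its own $M$ independent draws from $\gamma$. Then $S\le N\le1/\alpha$. Let $\theta$ be the first atom of $G_1$ and write $\xi=\xi(\theta,x)$. Let $\Sigma_1$ be the sum of $\xi(\cdot,x)$ over the other atoms of $G_1$, and $\Sigma_2$ the sum over the atoms of $G_2,\dots,G_N$. By exchangeability and (3),
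$$\mathbb E\operatorname{gap}=\int\mathbb E\big[\varphi(x-\theta)\,|m_1-\bar m|^2\big]dx\ \ge\ \mathbb E\Big[\Big(\frac\xi{\xi+\Sigma_1}-\frac\xi{\xi+\Sigma_1+\Sigma_2}\Big)^2|\theta^\perp|^2\Big].$$
In the last expectation, $(\theta,x)\sim Q$, independently of the other atoms.

Condition on $(\theta,x)\in\mathcal T'$. Since $\mathbb E\Sigma_1=M-1\le\xi/12$, we have $\Sigma_1\le\xi/3$ with probability at least $\frac34$.

Next keep only those terms of $\Sigma_2$ that are at most $\xi$. Their sum has mean
$$(N-1)M\,F_x(\xi)\ge(N-1)e^{-\ell/2}\xi/24\ge16\xi,$$
and variance at most $\xi$ times this mean. By Chebyshev's inequality, $\Sigma_2\ge8\xi$ with probability at least $\frac34$.

When both events hold, the difference in the display is at least $\frac34-\frac19$. Thus $\mathbb E\operatorname{gap}\ge cp\,Q(\mathcal T')\ge c\min(p,\ell\sqrt p)$. ∎

### A.4 Lemma 2(b)

Work in one dimension. Let $b=\lfloor\sqrt L\rfloor$ and $H=\sum_{j\le b}1/j$, so that $H$ is of order $\log L$. For real $t$, define
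$$\Pi(t)=\prod_{j\le b}(1+it/j),\qquad P(t)=\frac{\operatorname{Im}\Pi(t)}{Ht}=\frac1H\int_0^1\operatorname{Im}\Pi'(st)\,ds .$$
Then $P$ is a real polynomial with $P(0)=1$, and $|P(z)|\le(1+|z|)^b$ on $\mathbb C$.

On the real line, $|\Pi'|\le H|\Pi|$ and $|\Pi''|\le H^2|\Pi|$. The product formula for $\sinh$ gives $|\Pi(t)|\le e^{\pi|t|/2}$. Using the integral form of $P$ when $H|t|\le1$ and the quotient otherwise, we get
$$|P(t)|+\frac{|P'(t)|}H\le\frac{Ce^{\pi|t|/2}}{1+H|t|}.\tag{4}$$

Let $A(z)=P(z^2/16)\,e^{z^2/4}$ and $a(\theta)=\frac1{2\pi}\int A(iy)e^{-iy\theta}dy$. The function $a$ is real, and $\int e^{z\theta}a(\theta)\,d\theta=A(z)$. By (4),
$$|A(iy)|\le\frac C{1+Hy^2},\qquad|A'(iy)|\le\frac{CH|y|}{1+Hy^2},\qquad\int\varphi|A|\le\frac C{\sqrt H}.$$
Plancherel's theorem gives $\|a\|_2\le CH^{-1/4}$ and $\|\theta a\|_2\le CH^{1/4}$. Splitting at $|\theta|=\sqrt H$ and applying Cauchy–Schwarz yields $\|a\|_1\le C$. Shifting the contour of integration to $\operatorname{Re}z=2\theta$ gives
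$$|a(\theta)|\le e^{-\theta^2}\big(Cb(1+\theta^2)\big)^b\le e^{C\sqrt L\log L}\,e^{-3\theta^2/4}.\tag{5}$$

Let $a_\pm$ be the positive and negative parts of $a$, and put $A_\pm(x)=\int e^{x\theta}a_\pm(\theta)\,d\theta$. Set $\sigma=c\varepsilon\sqrt H$ and $\mu=\sqrt{2\log(1/\sigma)}$, so that $\mu$ is of order $\sqrt L$. Let $\nu_\pm$ consist of the density $\sigma e^{\theta^2/2}a_\pm(\theta)$ together with an atom of weight $\frac12$ at $\mu$. By (5), both have mass at most 1 when $\varepsilon$ is small. Their convolutions with $\varphi$ are
$$f_\pm(x)=\sigma\varphi(x)\big(A_\pm(x)+r(x)\big),\qquad r(x)=\tfrac12e^{\mu x}.$$
Hence $\|f_+-f_-\|_1=\sigma\int\varphi|A|\le\varepsilon/2$ if the constant in $\sigma$ is small.

Consider $|x|\le1/\mu$, where $r$ lies between two positive constants. Split the integral for $A_\pm'(x)$ at $|\theta|=L^{1/3}$. Using $\|a\|_1\le C$ on the inner part and (5) on the outer part gives $|A_\pm'(x)|\le CL^{1/3}=o(\mu)$. It follows that $A_\pm\le C$ and $A_+-A_-=1+o(1)$ on this interval. There we have $f_\pm\ge c\sigma$ and
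$$\Big(\log\frac{f_-}{f_+}\Big)'=\frac{\mu\,r\,(A_+-A_-)}{(A_++r)(A_-+r)}+O(L^{1/3})\ge c\mu.$$
So $T\ge c\sigma\mu\ge c\varepsilon\sqrt{L\log L}$, and the remark after (1) completes the proof. ∎

## Appendix B. Algorithm Analysis

**Proof of Lemma 3.** Suppose that $H_1,\dots,H_N$ are appended, with densities $f_t$ and posterior means $m_t$. Apply the plausibility of each $H_t$ to its own cell and sum. This gives $\alpha S\le1+2N\eta=1+\varepsilon\le1/\alpha$. So this family has $S\le\alpha^{-2}$ and gap at most $B$.

Let $F_t=\sum_{j\le t}f_j$ and $\bar m_t=\sum_{j\le t}f_jm_j/F_t$. Let $\delta_t$ be the rule after $t$ steps, and put $V_t=\sum_{j\le t}f_j|m_j-\bar m_t|^2$. We have $F_0=V_0=V_1=0$, and for $t\ge2$,
$$V_t-V_{t-1}=\frac{f_tF_{t-1}}{F_t}\,|m_t-\bar m_{t-1}|^2.$$
We claim that, pointwise,
$$f_t|\delta_{t-1}-m_t|^2\le2(V_t-V_{t-1})+4R^2f_t\mathbf 1\{f_t>F_{t-1}\}+4f_t\frac{|m_t-x|^4}{R^2}.$$
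If $|m_t-x|>R$, the last term suffices. Otherwise $m_t$ lies in the ball onto which we project. Then $|\delta_{t-1}-m_t|\le2R$, which handles the case $f_t>F_{t-1}$. In the remaining case, use $|\delta_{t-1}-m_t|\le|\bar m_{t-1}-m_t|$ and $F_{t-1}/F_t\ge\frac12$.

Since $m_t(X)-X=-\mathbb E[Z\mid X]$ under $H_t$, the last term integrates to at most $4\,\mathbb E|Z|^4/R^2\le\varepsilon$. Also, $\sum_tf_t\mathbf 1\{f_t>F_{t-1}\}\le2\max_tf_t$, because the last nonzero term exceeds the sum of all earlier ones. Summing and integrating,
$$\sum_{t\le N}\operatorname{Reg}(\delta_{t-1},H_t)\le2NB+8R^2\alpha^{-2}+N\varepsilon\le N(2B+2\varepsilon).$$
This contradicts the condition under which each $H_t$ was appended. ∎

**Proof of Lemma 4.** We use [21, Theorem 8.14]. It applies to a class of sets with $w$ real parameters, in which membership is decided by $t$ arithmetic operations, comparisons and exponentiations. It bounds the VC dimension by $t^2w(w+19\log_2(9w))$. For cells, both $t$ and $w$ are $O(Nkd)$.

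Apply the Vapnik–Chervonenkis inequality, within one half of the clients, to the events "$i$ is honest and $X_i\in A$". Corrupted reports can only increase $\hat P(A)$. For $n\ge(kd/(\alpha\varepsilon))^C$, outside an event of probability $\varepsilon/(4R^2)$,
$$\alpha\int_Af_G\le\hat P(A)+\eta\quad\text{for all cells }A.\tag{6}$$
The exceptional event depends only on the honest clients in that half and their samples.

Every rule of Algorithm 2 has the form $\delta(x)=x+v(x)$ with $|v|\le R$, and
$$\operatorname{Reg}(\delta,H)=\int f_H|v|^2-2\int\langle v,\nabla f_H\rangle+\int\frac{|\nabla f_H|^2}{f_H}.$$
Let $H\to G$ weakly through finitely supported rational populations, staying in $\mathcal G_k$ if $G\in\mathcal G_k$. Then $f_H$ and $\nabla f_H$ converge pointwise and in $L^1$. Applying Fatou's lemma to the last integral, we find one such $H$ with
$$\|f_H-f_G\|_1\le\eta\quad\text{and}\quad\operatorname{Reg}(\delta,G)\le\operatorname{Reg}(\delta,H)+\varepsilon\ \text{ for all such }\delta.$$
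For general $G$, this $H$ lies in $\mathcal H$ once $k$ is large, since $R$ and $\eta$ do not depend on $k$.

Under (6), $H$ is plausible, so the final rule has $\operatorname{Reg}(\delta,G)\le2B+3\varepsilon$. In any case $\operatorname{Reg}(\delta,G)\le2R^2+2d\le4R^2$. Given $U$, the rule used by an honest client is independent of that client's $(\theta_i,X_i)$. The regret is therefore at most $2B+4\varepsilon$. ∎

**Proof of Lemma 5.** The vector $V=Z-Z'\sim\mathcal N(0,2I_d)$ is independent of $(J,\theta,Y)$, and $X=(\theta+Y+V)/2$. The function $\log(f_j/\bar f)$ has the bounded gradient $m_j-\bar m$. Gaussian integration by parts in $V$ gives
$$\mathbb E[\iota W]=\mathbb E\big\langle m_J(X)-\bar m(X),\ \theta-\tau(Y)\big\rangle .$$
Given $(J,X)$, the mean of $\theta$ is $m_J(X)$, and the mean of $\tau(Y)$ is a function of $X$ alone. Since $\mathbb E[m_J(X)-\bar m(X)\mid X]=0$, we may replace that function by $\bar m(X)$. The result is $\mathbb E|m_J(X)-\bar m(X)|^2$, which is the gap. ∎

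**Proof of Lemma 6.** (a) Let $F=\max_jf_j$. We have $e^{|\iota|}-1=(e^\iota-1)_++(e^{-\iota}-1)_+$. The first term has mean at most $\int\bar f\,(F/\bar f-1)=S-1$. The second has mean
$$\frac1N\sum_j\int(\bar f-f_j)_+\le\frac1N\sum_j\int(F-f_j)=S-1.$$

(b) For $\tau(Y)=Y$, the expectation is $(11/12)^{-d/2}\le e^{d/3}$. It remains to obtain the bound $(kS)^{1/3}$.

Let $\varphi_2$ be the density of $\mathcal N(0,2I_d)$. Put $g_j=G_j*\varphi_2$, $\bar g=\bar G*\varphi_2$ and $\Lambda=\varphi_2(Y-\theta)/\bar g(Y)$. We have
$$\mathbb E\frac{\varphi_2(Y-\theta)}{g_J(Y)}\le k,\qquad\mathbb E\frac{g_J(Y)}{\bar g(Y)}\le\int\max_jg_j\le\int F*\varphi=S.$$
The first bound holds because each atom of $G_J$ contributes at most 1. By Cauchy–Schwarz, $\mathbb E\Lambda^{1/2}\le(kS)^{1/2}$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$, with corresponding ratio $\Lambda'$. Then $\mathbb E(\Lambda\Lambda')^{1/4}\le(kS)^{1/2}$. Since $\int\sqrt{\varphi_2(y-\theta)\varphi_2(y-\theta')}\,dy=e^{-|\theta-\theta'|^2/16}$, we also have
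$$\mathbb E\big[e^{|\theta-\theta'|^2/16}(\Lambda\Lambda')^{-1/2}\big]=1 .$$
Hölder's inequality with exponents $3$ and $3/2$ gives $\mathbb Ee^{|\theta-\theta'|^2/48}\le(kS)^{1/3}$. Take $\tau(Y)=\mathbb E[\theta'\mid Y]$ and apply Jensen's inequality. ∎

**Proof of Lemma 7.** The gap is the sum over coordinates $i$ of $\frac1N\sum_j\int f_j\,(\partial_i\log(f_j/\bar f))^2$. On a line parallel to an axis, each $f_j$ has the form $\nu_j*\varphi$ for a finitely supported positive measure $\nu_j$ on $\mathbb R$. Write $f=\bar f$, $g_j=(\log(f_j/f))'$, $\Delta=\max_jf_j-f$ and $\rho=(\log\mu)^{-1/2}\le1$. By Fubini's theorem, it suffices to prove on $\mathbb R$ that
$$\frac1N\sum_j\int f_jg_j^2\le\frac{C\mu}\rho\,\mathcal E,\qquad\mathcal E=\int\Delta+e^{-\mu^2/16}\int f.\tag{7}$$

Let $h_j=f_j-f$ and $s_j=f_j+f$. Let $\bar\nu$ be the average of the $\nu_j$, and let $\kappa(y)=\rho/(\rho^2+y^2)$. Define
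$$w_j(x)=(\kappa*|h_j|)(x)+e^{-\mu^2/16}\int\frac{(\nu_j+\bar\nu)(d\theta)}{1+(x-\theta)^2},\qquad\bar w=\kappa*\Delta+\frac1N\sum_jw_j.$$
These functions have logarithmic derivative at most $1/\rho$ in absolute value. Since $\sum_jh_j=0$ and $h_j\le\Delta$, we have $\frac1N\sum_j|h_j|\le2\Delta$. Hence $\int\bar w\le C\mathcal E$.

*Step 1: local estimates.* Fix $j$ and $x$. Write $h=h_j$, $s=s_j(x)$ and $w=w_j(x)$. We claim that
$$\sup_{|y|\le\rho/4}\rho\,|h'(x+y)|\le C(s+w),\qquad|h(x)|+\rho|h'(x)|\le Cw^{3/4}(s+w)^{1/4}.\tag{8}$$

Translate so that $x=0$. For real $|y|\le\mu/2$, atoms with $|\theta|>\mu$ contribute at most $Cw$ to $h(y)$ and to $h'(y)$, because $|\theta-y|\ge|\theta|/2$. The rest of $h(y)$ equals $e^{-y^2/2}A(y)$, where
$$A(z)=\int_{|\theta|\le\mu}e^{z\theta}\varphi(\theta)\,(\nu_j-\bar\nu)(d\theta),\qquad|A(z)|\le s\,e^{\mu|\operatorname{Re}z|}.$$
So $|A|\le s$ on the imaginary axis, and for all real $y$,
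$$|A(y)|\le\big(s+Cw+|h(y)|\big)\,e^{2\min(y^2,\,\mu|y|)}.$$

As $A$ has exponential type, the Phragmén–Lindelöf principle bounds $\log|A|$ in each quadrant by the Poisson integral of the logarithms of these boundary bounds. Consider $z=\rho e^{i\psi}$ in the first quadrant; the others are symmetric. Its harmonic measure has, on the half-axis $y>0$, the density
$$\frac{2y\operatorname{Im}(z^2)}{\pi|y^2-z^2|^2}.$$
This is at most $C\kappa(y)/\sin\psi$, because $|y+z|^2\ge y^2+\rho^2$ and $|y-z|^2\ge\frac12(y^2+\rho^2)\sin^2\psi$. For $y>2\rho$, it is also at most $C\rho^2/y^3$. The function $\min(y^2,\mu y)$ therefore has Poisson integral at most $C\rho^2(1+\log(\mu/\rho))\le C$. By Jensen's inequality,
$$|A(\rho e^{i\psi})|\le C(s+w)/|\sin\psi|.$$

Now $\log|A|$ is subharmonic and $\log|\sin\psi|$ is integrable. It follows that $|A|\le A_0:=C(s+w)$ on $|z|\le\rho/2$, where we take $C\ge2$. Cauchy's estimate gives the first bound in (8).

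The Taylor polynomial of $A$ of degree $b\ge1$ is within $A_02^{-b}$ of $A$ on $[-\rho/4,\rho/4]$. The mean of $|A|$ on this interval is at most $Cw$. For a polynomial of degree $b$ on an interval, the Nikolskii inequality bounds the supremum by $Cb^2$ times the mean absolute value. The Markov inequality bounds the derivative by $Cb^2$ times the supremum divided by the length. Thus
$$|A(0)|+\rho|A'(0)|\le Cb^4(w+A_02^{-b}).$$
Taking $b=\lceil\log_2(A_0/w)\rceil$ gives the second bound in (8).

*Step 2: a pointwise bound.* Let $v=f'/f$, so that $f_jg_j=h_j'-h_jv$. Under the probability density proportional to $f_j(x)$ on pairs $(j,x)$, both $v$ and $f_j'/f_j$ are conditional expectations of a standard normal variable. By Jensen's inequality, $\exp(v^2/4)$ and $\exp((f_j'/f_j)^2/4)$ each have mean at most $\sqrt2$. By Cauchy–Schwarz, the pairs where $|v|$ or $|f_j'/f_j|$ exceeds $\mu$ contribute at most $Ce^{-\mu^2/8}\int f$ to (7). Discard them, so that $|v|\le\mu$ and $|g_j|\le2\mu$.

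Let $\Psi(t)=\min(t,t^{-1/2})$, and let $C_3$ be a large absolute constant. At a given $x$ there are three cases.

(i) $s_j>C_3w_j$. By (8), $|h_j|\le s_j/3$, so $f/2\le f_j\le2f$. Then
$$f_jg_j^2\le C\,(h_j'^2+\mu|v|h_j^2)/f\le Cw_j^{3/2}f^{-1/2}(\rho^{-2}+\mu|v|).$$

(ii) $s_j\le C_3w_j$ and $f_j\le2f$. Then
$$f_jg_j^2\le2\mu(|h_j'|+|h_jv|)\le C\mu w_j/\rho+2\mu|v|f.$$

In both of these cases, $f_jg_j^2\le C\mu\big(w_j/\rho+|v|\,w_j\Psi(f/w_j)\big)$.

(iii) $s_j\le C_3w_j$ and $f_j>2f$. As in (ii), $f_jg_j^2\le C\mu w_j/\rho+2\mu|v|f_j$. Here $h_j(x)\ge f_j(x)/2$. By the first bound in (8), $\Delta\ge h_j\ge f_j(x)/4$ within distance $c\rho f_j(x)/w_j(x)\le\rho/4$ of $x$. Hence $\bar w\ge\kappa*\Delta\ge cf_j^2/w_j$ at $x$, and so $f_j\le f_j^2/f\le Cw_j\bar w/f$. Summing over the indices in this case,
$$\frac1N\sum_{j\text{ in case (iii)}}f_j\le\min(f,\ C\bar w^2/f)\le C\,\bar w\,\Psi(f/\bar w).$$

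The remaining integrand in (7) is therefore at most
$$C\mu\Big(\frac{\bar w}\rho+|v|\,\bar w\,\Psi(f/\bar w)+\frac1N\sum_j|v|\,w_j\Psi(f/w_j)\Big).$$

*Step 3: integration.* It suffices to show that every positive $w$ with $|w'|\le w/\rho$ satisfies
$$\int|v|\,w\,\Psi(f/w)\le\frac C\rho\int w.$$
On an interval $I=[x_0,x_0+\rho]$, the function $w$ is within a factor $e$ of $w_0=w(x_0)$. The function $\Phi(x)=\log f(x)+(x-x_0)^2/2$ is the logarithm of a Laplace transform, so it is convex and has at most two monotone pieces. On $I$ we have $|\Phi-\log f|\le\frac12$ and $|\Phi'-v|\le1$. Hence
$$\int_I|v|\,w\,\Psi(f/w)\le Cw_0\int_I(|\Phi'|+1)\,\Psi(e^\Phi/w_0)\le Cw_0\Big(1+2\int_0^\infty\Psi(t)\frac{dt}t\Big)\le\frac C\rho\int_Iw .$$
Summing over a partition of $\mathbb R$ into such intervals proves (7). ∎
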